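# Optimal Failure Exponents for Infinite-Armed Bandits with General Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed budget pure exploration with infinitely many arms whose reward laws lie in a general statistical model. For Bernoulli rewards, Gong and Sellke showed that the optimal failure probability with $N$ samples is $\exp(-(c+o(1))N/\log^2N)$. We ask which feature of the rewards produces the factor $\log^2N$.

For every finite-dimensional model with bounded likelihood ratios, we show that the optimal exponent has order $Nh^2$. Here $h$ is the smallest Hellinger step size that leads from a good law to a bad law in $\log N$ steps within the model. Every order $N/\log^aN$ with $0\le a\le2$ occurs.

We also find sharp constants. At the scale $N/\log^2N$, the constant is half the squared length of the shortest Fisher–Rao curve from good to bad inside the model, in any dimension. If rewards are a location parameter plus noise, a cusp in the noise density gives a fractional power of $\log N$, and a jump gives $N/\log N$. Both constants are explicit. The constant for jumps is not determined by Hellinger distances: reflecting the noise can change it by an arbitrarily large factor.

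## 1 Introduction

Many search procedures generate candidates at random and can evaluate them only with noise. Examples include tuning hyperparameters and choosing the seed of a randomized algorithm. The standard abstraction is the infinite-armed bandit [BCZ+97], in which new arms are drawn from a reservoir distribution. In its *pure exploration* version [AAKA18], the learner is judged only by the arm it finally selects.

A hard limit of $N$ samples has an unexpected effect on this problem. Suppose that rewards are Bernoulli, a fixed fraction of arms have mean at least $\alpha$, and we want an arm of mean above $\beta<\alpha$. Building on [GM16], Gong and Sellke [GS23] proved that the optimal failure probability is
$$
\exp\Big(-(c+o(1))\frac{N}{\log^2N}\Big),\qquad c=\frac12\Big(\int_\beta^\alpha\frac{dx}{\sqrt{x(1-x)}}\Big)^2. \tag{1.1}
$$
The obstruction is that arms may appear to deteriorate slowly as they are sampled.

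A Bernoulli arm can deteriorate along only one route, and that route is smooth. Other reward models offer many routes, or only rough ones along which the Fisher information is infinite. We determine what replaces the factor $\log^2N$ and the constant $c$ in such models.

### 1.1 Problem Formulation

For laws $P,Q$ with densities $p,q$, we normalize the Hellinger distance as
$$
d(P,Q)=2\,\|\sqrt p-\sqrt q\|_2 .
$$
With this choice, the $d$-length of a smooth curve is its Fisher–Rao length.

A *model* is a $d$-compact set $\mathcal K$ of laws on a measurable space, together with disjoint nonempty closed subsets $\mathcal G$ and $\mathcal B$ of *good* and *bad* laws. Fix $\eta\in(0,1)$. A *reservoir* is a probability measure $\mu$ on $\mathcal K$ with $\mu(\mathcal G)\ge\eta$.

Arms $1,2,\dots$ have hidden laws $P_1,P_2,\dots$ drawn i.i.d. from $\mu$. Each sample of arm $i$ is an independent draw from $P_i$. An *$N$-sample algorithm* adaptively collects at most $N$ samples and outputs an arm $i^*$. It may be randomized, and it knows the model and $\eta$, but not $\mu$. The optimal *failure exponent* is
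$$
E_N=-\log\ \inf_{\text{algorithms}}\ \sup_{\mu}\ \mathbb P[P_{i^*}\in\mathcal B].
$$

Its order is governed by the *chain modulus*
$$
h(k)=\min\Big\{\max_{1\le j\le k}d(Q_{j-1},Q_j)\ :\ Q_0,\dots,Q_k\in\mathcal K,\ Q_0\in\mathcal G,\ Q_k\in\mathcal B\Big\}.
$$
We use two conditions on the model, neither of which involves smoothness.

- **(A1) Bounded likelihood ratios.** For some $B$, we have $dP/dQ\le B$ for all $P,Q\in\mathcal K$.
- **(A2) Finite dimension.** For some $D$, all $r>0$ and all $R\ge1$, an $r$-separated subset of a ball of radius $Rr$ in $\mathcal K$ has at most $DR^D$ points.

For example, both hold for any compact set of fully supported laws on a finite alphabet.

**Theorem 1.1.** *Every model satisfying (A1) and (A2) has*
$$
E_N\asymp N\,h(\lceil\log N\rceil)^2 .
$$

Our other results give exact constants. The next statement summarizes Theorems 1.4 and 1.5.

**Theorem 1.2 (Informal).** *If the shortest curve in $\mathcal K$ from $\mathcal G$ to $\mathcal B$ has finite length $\ell$, then $E_N\sim \ell^2N/(2\log^2N)$. For location families with accuracy $\varepsilon$, we have $E_N\sim\kappa\varepsilon^aN/\log^aN$ with an explicit $\kappa$. Here $a=2$ for smooth noise densities, $1<a<2$ for sufficiently sharp cusps, and $a=1$ for jumps.*

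**Remark 1.1.** Some condition like (A1) is needed. Let rewards be $\theta$ plus noise with density $f$, where $\sqrt f$ is smooth and positive exactly on $(-1,1)$. Call $\theta\ge\alpha$ good and $\theta\le\beta$ bad. Then $h(k)\asymp1/k$. However, a single reward above $\beta+1$ proves that an arm is not bad, so sampling $N$ arms once each gives $E_N\ge cN$.

### 1.2 Further Notation

We identify laws with their densities and write $\mathrm{KL}$ for relative entropy. Asymptotics are as $N\to\infty$, and $N$ is always taken large. The constants $c,C>0$ may depend on the model and on $\eta$. The auxiliary parameters $\rho\in(0,1/10)$ and $R$ stay fixed while $N\to\infty$. The variable $U$ is exponential with mean $1$.

The function $h$ is nonincreasing, and the triangle inequality gives
$$
h(2k)\ge h(k)/2,\qquad h(k)\ge d(\mathcal G,\mathcal B)/k. \tag{1.2}
$$

### 1.3 Related Work

Pure exploration with infinitely many arms has been studied through simple regret [CV15] and with fixed confidence [AAKA18]. For reservoirs with a gap below the optimal mean, [dHCMC21] find the fixed budget exponent up to a logarithmic factor. With finitely many arms, [BGS23] give fixed budget bounds for nonparametric models, and [HHT26] use Fisher–Rao coordinates for Bayesian identification in regular one-parameter families.

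The closest works are [GM16] and [GS23]. Testing one arm at a time at geometrically spaced sample sizes comes from [GM16]. From [GS23] we take two further ideas: an exponential moment bound for the time spent on rejected arms, and an adversary who moves an arm at constant speed in the logarithm of its sample size. As [GS23] observe, rewards in $[0,1]$ can be rounded to Bernoulli rewards with the same mean. This loses nothing when all laws on $[0,1]$ are allowed, but it discards the structure of a smaller model. We know of no earlier determination of the exponent for general multi-parameter or non-regular models.

We also use classical statistical tools, namely likelihood maximization over Hellinger nets [LC73, Bir83] and the Hellinger transform [LC86]. Location families with cusps and jumps are standard in estimation theory [PR68, IH81], and [Hay02] studies large deviations of estimators in non-regular location families.

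### 1.4 Detailed Overview of Main Results

#### The Order of the Exponent

**Corollary 1.3.** *Under (A1) and (A2), $E_N\asymp N$ if no connected component of $\mathcal K$ meets both $\mathcal G$ and $\mathcal B$. Otherwise $cN/\log^2N\le E_N=o(N)$. For each $a\in(0,2)$, some model on a finite alphabet has $E_N\asymp N/\log^aN$.*

*Proof.* Two closed subsets of a compact metric space are joined by chains with arbitrarily small steps exactly when some component meets both. With Theorem 1.1 and (1.2), this gives the first two claims.

By Assouad's theorem [Ass83], the interval $[0,1]$ with metric $|x-y|^{a/2}$ has a bi-Lipschitz embedding in a Euclidean space. Scale its image into the interior of a simplex, and let $\mathcal G,\mathcal B$ be its endpoints. Then $h(k)\asymp k^{-a/2}$. ∎

#### The Sharp Constant for Curves of Finite Length

Let $\ell\in(0,\infty]$ be the infimum of the $d$-lengths of curves in $\mathcal K$ from $\mathcal G$ to $\mathcal B$. It is attained when finite (Lemma 2.2). Call a curve *tame* if one of the following holds:

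- its image satisfies (A1);
- it lies in a minimal exponential family, with natural parameters in a compact subset of the interior of their domain.

The next theorem does not require (A2).

**Theorem 1.4.** *Every model satisfies*
$$
\liminf_{N\to\infty}\frac{E_N\log^2N}{N}\ge\frac{\ell^2}{2}.
$$
*If $\ell<\infty$ and some shortest curve is tame, then $E_N\sim\ell^2N/(2\log^2N)$. The matching impossibility result holds for one fixed reservoir, even if it is known to the algorithm.*

The Bernoulli model recovers (1.1). For a new example, take Gaussian rewards with $\mathcal G=\{\mathcal N(\alpha,1)\}$, and call a law bad if its mean is at most $\alpha-\varepsilon$. If all variances equal $1$, the constant is $\varepsilon^2/2$.

Now let the mean $m$ and standard deviation $s>0$ range over a sufficiently large compact rectangle. The Fisher metric $(dm^2+2\,ds^2)/s^2$ is hyperbolic, and the constant drops to
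$$
\operatorname{arcsinh}^2(\varepsilon/\sqrt2).
$$
Along the shortest curve, the variance rises as the mean falls.

#### Sharp Constants for Cusps and Jumps

Let $f$ be a positive density on $\mathbb R$, and let $P_\theta$ have density $f(\cdot-\theta)$. The parameter $\theta$ ranges over a compact interval containing $\alpha$ and $\beta=\alpha-\varepsilon$. Good means $\theta\ge\alpha$, and bad means $\theta\le\beta$. We consider two cases.

**(C)** The function $\log f$ is uniformly continuous, and $d(P_0,P_t)^2\sim\sigma^2|t|^a$ as $t\to0$, for some $\sigma>0$ and $a\in[1,2]$. Set
$$
\kappa=\Gamma(1+a)\,\sigma^2/4 .
$$

**(J)** The density has a finite nonempty set $Z$ of jumps, and $\log f$ is Lipschitz on each component of $\mathbb R\setminus Z$. Set $a=1$ and
$$
\kappa=\int_0^1\frac{\Psi(w)}{w}\,dw,\qquad
\Psi(w)=\sum_{z\in Z}\Big[(1-w)f(z-)+wf(z+)-f(z-)^{1-w}f(z+)^w\Big].
$$

**Theorem 1.5.** *In both cases,*
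$$
E_N\sim\kappa\,\varepsilon^a\,\frac{N}{\log^aN}.
$$
*The impossibility result again holds for one fixed, known reservoir.*

Equivalently, failure probability $\delta\to0$ requires a budget of $(1+o(1))(\kappa\varepsilon^a)^{-1}\log(1/\delta)(\log\log(1/\delta))^a$.

For the cusp $f(x)\propto e^{-|x|^s}$ with $0<s<1/2$, substituting $x=ty$ shows that (C) holds with
$$
a=1+2s,\qquad \sigma^2=f(0)\int_{\mathbb R}(|y-1|^s-|y|^s)^2\,dy .
$$

For a jump, let $f(x)=(1-u)e^{x}$ for $x<0$ and $f(x)=ue^{-x}$ for $x>0$, where $u\ne1/2$. Reflecting the noise exchanges $u$ and $1-u$ and preserves every distance $d(P_\theta,P_{\theta'})$. Yet $\kappa\to1$ as $u\to1$, while $\kappa\to\infty$ as $u\to0$. So Hellinger geometry determines the order of $E_N$, but in general not its constant. We do not determine sharp constants for models with $a<1$.

#### Ideas of the Proofs

An arm's sample size can double about $\log N$ times. Moving its apparent law by distance $h$ during each doubling costs about $h^2$ per sample in log-probability. This explains Theorem 1.1.

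After an initial screening, our algorithms reject an arm only when its samples do not look i.i.d. from any law in the model. Such a rejection is unlikely whatever the true law is. For the sharp constants, we test against geometric means of laws in the model. The observations then cancel from a weighted sum of the test statistics. What remains is a deterministic limit on how far the estimated law of a surviving arm can travel.

## 2 Preliminaries on Hellinger Geometry

### 2.1 Geometric Means

Fix a probability measure $\nu$, and let $\mathcal D_B$ be the set of $\nu$-densities with values in $[1/B,B]$. Under (A1) we choose $\nu\in\mathcal K$, so that $\mathcal K\subseteq\mathcal D_B$. Pointwise comparison of the integrands shows that on $\mathcal D_B$,
$$
\mathrm{KL}(p\|q)=\int\Big(p\log\frac pq-p+q\Big)d\nu\ \asymp\ d(p,q)^2\asymp\|p-q\|_{L^2(\nu)}^2\asymp\|\log p-\log q\|_{L^2(\nu)}^2. \tag{2.1}
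$$

For a probability measure $\omega$ on $\mathcal D_B$, define
$$
H(\omega)=-\log\int\exp\Big(\int\log p\,d\omega(p)\Big)d\nu,\qquad
g_\omega=\exp\Big(H(\omega)+\int\log p\,d\omega(p)\Big).
$$
We call $g_\omega\in\mathcal D_{B^2}$ the *geometric mean* of $\omega$. Neither this law nor $H(\omega)$ depends on the dominating measure. By definition,
$$
\int\log\frac{g_\omega(x)}{p(x)}\,d\omega(p)=H(\omega)\ \text{ for every }x,
\qquad\text{and hence}\qquad
\int\mathrm{KL}(g_\omega\|p)\,d\omega(p)=H(\omega). \tag{2.2}
$$
If $(p,p')$ is a coupling of $\omega$ and $\omega'$, then $|H(\omega)-H(\omega')|\le C\,\mathbb E\|\log p-\log p'\|_{L^2(\nu)}$. So (2.1) gives
$$
d(g_\omega,g_{\omega'})\le C\,\mathbb E\,d(p,p'). \tag{2.3}
$$

**Lemma 2.1.** *The following hold as $t\to0$, uniformly in $\omega$.*

*(a) If $\|\log(p/p')\|_\infty\le t$ for all $p,p'$ in the support of $\omega$, then*
$$
H(\omega)=\frac{1+O(t)}4\iint d(p,p')^2\,d\omega\,d\omega .
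$$

*(b) In case (J), if $\omega$ is supported on a parameter interval of length $t$, then*
$$
H(\omega)=\int_{\mathbb R}\Psi\big(\omega(\theta<y)\big)\,dy+O(t^2).
$$

*Proof.* Let $\mathsf A(x)$ and $\mathsf G(x)$ be the arithmetic and unnormalized geometric means of $p(x)$ under $\omega$. Then $1-e^{-H(\omega)}=\int(\mathsf A-\mathsf G)$.

(a) For fixed $x$, the variable $Y=\log(p(x)/\mathsf G(x))$ has mean zero and $|Y|\le t$. Both $\mathsf A-\mathsf G=\mathsf G\,\mathbb E[e^Y-1-Y]$ and $\iint(\sqrt p-\sqrt{p'})^2d\omega\,d\omega$ equal $(1+O(t))\,\mathsf G\,\mathbb E[Y^2]/2$. Integrate over $x$.

(b) Translate the interval to $[0,t]$ and use Lebesgue densities. Outside $Z+[0,t]$, the calculation in (a) gives $\mathsf A-\mathsf G=O(t^2)f$.

Now let $x=z+y$ with $z\in Z$ and $y\in[0,t]$. Then $f(x-\theta)$ equals $f(z+)+O(t)$ for $\theta<y$, and $f(z-)+O(t)$ for $\theta>y$. So for almost every $y$, the difference $\mathsf A-\mathsf G$ is the $z$-term of $\Psi(\omega(\theta<y))$, up to $O(t)$. Integrating proves the claim. ∎

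The function $\Psi$ is smooth, vanishes at $0$ and $1$, and is positive between them. Applying (b) to two equally weighted points gives $d(P_0,P_t)^2\sim8\Psi(1/2)|t|$. Distinct translates of a density are distinct. Hence in both cases (C) and (J), on any compact parameter interval,
$$
d(P_\theta,P_{\theta'})\asymp|\theta-\theta'|^{a/2}. \tag{2.4}
$$
This gives (A2). The assumptions on $\log f$ give (A1) on any such interval.

### 2.2 Approximate Curves

**Lemma 2.2.** *Let $\gamma_n:[0,\Lambda]\to\mathcal K$ satisfy $d(\gamma_n(x),\gamma_n(y))\le|x-y|+o(1)$ uniformly. Suppose $d(\gamma_n(0),\mathcal G)\to0$ and $d(\gamma_n(\Lambda),\mathcal B)\to0$. Then some curve in $\mathcal K$ from $\mathcal G$ to $\mathcal B$ has length at most $\Lambda$.*

*Proof.* By compactness, a subsequence converges on a countable dense set containing $0$ and $\Lambda$. The limit is $1$-Lipschitz and extends to the required curve. ∎

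In particular, $\ell$ is attained when finite. Parametrizing a finite chain by its cumulative length, as a step function, gives the following.

**Corollary 2.3.** *Consider chains in $\mathcal K$ whose largest steps tend to zero and whose endpoints approach $\mathcal G$ and $\mathcal B$. The limit inferior of their total lengths is at least $\ell$.*

## 3 Lower Bounds on the Failure Probability

### 3.1 Drifting Adversaries

Set
$$
n_*=\lceil\log^8N\rceil,\qquad M=\lfloor N/\log^3N\rfloor,\qquad T=\log(M/n_*)\sim\log N .
$$
We measure the age of an arm with $n$ samples by $s=\log(n/n_*)$. In the next definition, $q_s$ generates the rewards at age $s$, while $p_s$ is a law in the reservoir that nearly explains all rewards so far.

**Definition 3.1.** Let $P,b\in\operatorname{supp}\mu$. A *drift from $P$ to $b$ of cost $\lambda$* consists of measurable paths of densities $(q_s)_{s\in\mathbb R}$ and $(p_s)_{s\ge0}$ such that:

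1. $q_s=P$ for $s\le0$;
2. $p_s\in\operatorname{supp}\mu$ for all $s\ge0$, and $p_s=b$ for $s\ge T$;
3. $\mathbb E\,\mathrm{KL}(q_{s-U}\|p_s)\le\lambda$ for all $s\ge0$.

The densities $q_s$ need not belong to $\mathcal K$.

**Proposition 3.2.** *Fix $B,C_0$, and let $b\in\mathcal B$. Suppose $\mu$ gives mass at least $N^{-C_0}$ to $\{b\}$ and to every ball of radius $1/N$ centered in its support. Suppose each $P\in\operatorname{supp}\mu$ has a drift to $b$ of cost $\lambda$, depending measurably on $P$, and that all densities involved lie in $\mathcal D_B$. Then every $N$-sample algorithm satisfies*
$$
\mathbb P[P_{i^*}\in\mathcal B]\ge\exp\big(-\lambda N-O(N/\log^3N)\big).
$$

*Proof.* By conditioning on its internal randomness and relabeling arms, we may assume that the algorithm is deterministic and uses only the first $N+1$ arms.

*An alternative law.* Under $\widetilde{\mathbb P}$, each arm independently draws $P\sim\mu$ and independent variables $y_t$ uniform on $(t-1,t)$. Given these, its rewards $X_t$ are independent with densities $q^{(t)}=q_{\log(y_t/n_*)}$, taken from the drift that starts at $P$.

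Let $\varphi_n$ and $\tilde\varphi_n$ be the marginal densities of an arm's first $n$ rewards under $\mathbb P$ and $\widetilde{\mathbb P}$, evaluated at those rewards. Put $\varphi_n^b=\mu(\{b\})\prod_{t\le n}b(X_t)$ and $\lambda'=\lambda+2/\log^3N$. We claim that with $\widetilde{\mathbb P}$-probability at least $1/2$, all $N+1$ arms satisfy
$$
\varphi_n\ge e^{-\lambda'n}\tilde\varphi_n,\qquad
\varphi_n^b\ge e^{-\lambda'n-CM}\tilde\varphi_n\qquad(0\le n\le N). \tag{3.1}
$$

*Proof of the claim.* It suffices to bound the failure probability by $O(N^{-3})$ for each arm and each $n$. By Markov's inequality conditional on $P$ and $(y_t)$, outside an event of probability $N^{-3}$ we have
$$
\tilde\varphi_n\le N^3\prod_{t\le n}q^{(t)}(X_t). \tag{3.2}
$$

For $n\le n_*$ we have $\varphi_n=\tilde\varphi_n$. For $n>n_*$, let $s=\log(n/n_*)$. If $n<M$, let $\mu_n$ be $\mu$ conditioned on the ball of radius $1/N$ around $p_s$. If $n\ge M$, then $p_s=b$, and we let $\mu_n=\delta_b$. Jensen's inequality and (3.2) give
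$$
\log\frac{\tilde\varphi_n}{\varphi_n}\le(C_0+3)\log N+\sum_{t\le n}Y_t,
\qquad Y_t=\int\log\frac{q^{(t)}(X_t)}{p(X_t)}\,d\mu_n(p). \tag{3.3}
$$
For $n\ge M$, the same bound holds with $\varphi_n^b$ in place of $\varphi_n$.

Given $P$, the $Y_t$ are independent and bounded. Since $\mathrm{KL}(q\|p)$ is Lipschitz in $p$, their means sum to
$$
\int_0^n\mathrm{KL}(q_{\log(y/n_*)}\|p_s)\,dy+O(n/N)=n\,\mathbb E\,\mathrm{KL}(q_{s-U}\|p_s)+O(1)\le\lambda n+O(1).
$$
By Bernstein's inequality, $\sum_tY_t\le\lambda n+n/\log^3N$ except with probability $e^{-cn/\log^6N}\le e^{-c\log^2N}$. Also $(C_0+3)\log N\le n/\log^3N$. This proves the first inequality in (3.1), and the second when $n\ge M$. For $n<M$, the second follows from (3.2) and
$$
\sum_{t\le M}\big|\log(q^{(t)}/b)(X_t)\big|\le CM. \tag{3.4}
$$

*Change of measure.* Suppose a transcript contains $n_i$ samples of arm $i$. Its density is $\prod_i\varphi_{n_i}$ under $\mathbb P$ and $\prod_i\tilde\varphi_{n_i}$ under $\widetilde{\mathbb P}$. Restricting $\mathbb P$ to the event $P_{i^*}=b$ replaces the factor for arm $i^*$ by $\varphi^b_{n_{i^*}}$. Integrate over the transcripts on which (3.1) holds at the observed sample sizes. Since $\sum_in_i\le N$, we obtain $\mathbb P[P_{i^*}=b]\ge\frac12e^{-\lambda'N-CM}$. ∎

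**Remark 3.1.** Membership in $\mathcal D_B$ can be replaced by two weaker properties. The first is that $\mathrm{KL}(q\|p)$ is uniformly Lipschitz in $p$. The second is that $\log(q/p)(X)$, with $X\sim q$, is uniformly sub-exponential. Bernstein's inequality then still applies, and it also gives (3.4) except with probability $e^{-cM}$.

### 3.2 The Lower Bound in Theorem 1.1

Let $k=\lfloor T\rfloor$, and let $Q_0,\dots,Q_k$ attain $h(k)$. The reservoir gives mass $\eta$ to $Q_0$ and spreads the rest uniformly over $Q_1,\dots,Q_k$. Set $b=Q_k$. Starting from $Q_i$, use the drift
$$
q_s=p_s=Q_{\min(k,\ i+\max(0,\lfloor s\rfloor))}.
$$
By (2.1), its cost is at most $Ch(k)^2\,\mathbb E(U+1)^2$. Proposition 3.2 and (1.2) now give $E_N\le CN\,h(\lceil\log N\rceil)^2$. ∎

### 3.3 The Lower Bound in Theorem 1.4

Let $(\gamma_x)_{0\le x\le\ell}$ be a tame shortest curve, parametrized by length. The reservoir gives mass $\eta$ to $\gamma_0$ and mass $(1-\eta)/2$ to $b=\gamma_\ell$. It spreads the rest uniformly along the curve.

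**Lemma 3.3.** *There is $C_1\ge1$ such that $\mathrm{KL}(\gamma_y\|\gamma_{y'})\le C_1(y-y')^2$ for all $y,y'$. Moreover, for almost every $x$, uniformly over $y,y'$ within distance $t$ of $x$,*
$$
\mathrm{KL}(\gamma_y\|\gamma_{y'})\le\tfrac12(y-y')^2+o(t^2)\qquad(t\to0).
$$

*Proof.* In the exponential family case, $\mathrm{KL}$ and $d^2/2$ are smooth in the parameters and have the same positive definite second-order term on the diagonal. Both claims follow by compactness.

Under (A1), the first claim is (2.1). For the second, write
$$
\mathrm{KL}(p\|q)-\tfrac12d(p,q)^2=2\int(\sqrt p-\sqrt q)^2\big(\chi(p/q)-1\big)d\nu,
\qquad \chi(u)=\frac{u\log u-u+1}{2(\sqrt u-1)^2}.
$$
The function $\chi$ is continuous, with $\chi(1)=1$. The map $x\mapsto\sqrt{\gamma_x}$ is Lipschitz into a Hilbert space, so it is differentiable almost everywhere. At a point with derivative $\xi$, we have $\sqrt{\gamma_y}-\sqrt{\gamma_{y'}}=(y-y')\xi+o(t)$ in $L^2(\nu)$. The function $\chi(\gamma_y/\gamma_{y'})-1$ is bounded and tends to zero in measure. Hence the integral is $o(t^2)$. ∎

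The exceptional points matter, since an algorithm could concentrate its samples at the most expensive age. We make the drift slow down near them.

Choose $R$ so that $C_1\mathbb E[(U-1)^2;|U-1|>R]\le\rho$, and set $v=(1+\rho)\ell/T$. Partition $[0,\ell]$ into intervals of length at most $v$. Call an interval *regular* if all $y,y'$ within distance $Rv$ of it satisfy
$$
\mathrm{KL}(\gamma_y\|\gamma_{y'})\le\tfrac12(y-y')^2+\rho v^2 .
$$
By Lemma 3.3 and bounded convergence, the other intervals have total length $o(1)$.

Starting from $\gamma_{x_0}$, let $x(s)=x_0$ for $s\le0$. Then increase $x(s)$ at speed $v$ on regular intervals and at speed $v/\sqrt{2C_1}$ elsewhere, stopping at $\ell$. This takes time at most $(\ell+o(1))/v\le T-1$. Define
$$
q_s=\gamma_{x(s)},\qquad p_s=q_{s-1}.
$$

For $|s-s'|\le R$ we have
$$
\mathrm{KL}(q_s\|q_{s'})\le v^2\big(\tfrac12(s-s')^2+\rho\big).
$$
Indeed, if the path meets a regular interval between these times, the definition of regularity applies. Otherwise the slower speed and the first claim of Lemma 3.3 give the bound.

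For arbitrary $s,s'$ we have the bound $C_1v^2(s-s')^2$. Since $\mathbb E(U-1)^2=1$, the cost is at most $v^2(\frac12+2\rho)$.

Now apply Proposition 3.2 and let $\rho\to0$. This yields $\limsup E_N\log^2N/N\le\ell^2/2$. In the exponential family case we use Remark 3.1. It applies because $\mathrm{KL}$ is smooth in the parameters, and log-likelihood ratios are affine in the sufficient statistic with bounded coefficients. ∎

### 3.4 The Lower Bound in Theorem 1.5

The reservoir gives mass $\eta$ to $\alpha$ and mass $(1-\eta)/2$ to $\beta$, and is otherwise uniform on $[\beta,\alpha]$. By (2.4), it satisfies the mass conditions of Proposition 3.2 with $b=P_\beta$.

Fix a smooth nondecreasing $\zeta$ with $\zeta=0$ on $(-\infty,\rho/4]$, $\zeta=1$ on $[1,\infty)$, and $\zeta'\le1+\rho$. Let $U_R$ be $U$ conditioned on $U\le R$. Starting from $\theta_0\in[\beta,\alpha]$, put
$$
\theta(s)=\theta_0-(\theta_0-\beta)\zeta(s/T),\qquad p_s=P_{\theta(s)}.
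$$
Let $q_s$ be the geometric mean of the random density $p_{s+U_R}$. For large $N$, conditions 1 and 2 of Definition 3.1 hold. We bound the cost at a given age $s$; all estimates are uniform in $s$ and $\theta_0$.

For $u>R$, equations (2.1), (2.3) and (2.4) give $\mathrm{KL}(q_{s-u}\|p_s)\le C(u/T)^a$, with $C$ independent of $R$.

For $u\le R$, replace $\theta(\cdot)$ by its tangent line at $s$. Its slope is $-v$ for some $0\le v\le(1+\rho)\varepsilon/T$. Let $\bar p,\bar q$ be the resulting paths, so that $\bar p_s=p_s$. The two parameter paths differ by $O(T^{-2})$ on $[s-R,s+R]$. Therefore
$$
d(q_{s-u},\bar q_{s-u})=O(T^{-a}),\qquad d(\bar q_{s-u},p_s)=O(T^{-a/2}).
$$
Use the identity
$$
\mathrm{KL}(q\|p)-\mathrm{KL}(\bar q\|p)=\mathrm{KL}(q\|\bar q)+\int(q-\bar q)\log(\bar q/p)\,d\nu .
$$
With Cauchy–Schwarz and (2.1), it gives
$$
\mathrm{KL}(q_{s-u}\|p_s)=\mathrm{KL}(\bar q_{s-u}\|\bar p_s)+O(T^{-3a/2}).
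$$
By translation invariance, $\mathrm{KL}(\bar q_{s-u}\|\bar p_s)=\mathrm{KL}(\bar q_s\|\bar p_{s+u})$. By (2.2), the average of this quantity over $u\sim U_R$ is $H$ of the law of $\bar p_{s+U_R}$. Lemma 2.1 evaluates it as $(\kappa_R+o(1))v^a$, where
$$
\kappa_R=\frac{\sigma^2}4\,\mathbb E|U_R-U_R'|^a\ \text{ in case (C)},\qquad
\kappa_R=\int_0^R\Psi\big(\mathbb P[U_R>u]\big)\,du\ \text{ in case (J)}.
$$
Primes denote independent copies.

In both cases $\kappa_R\to\kappa$ as $R\to\infty$. For (C), note that $|U-U'|$ is exponential with mean $1$. For (J), use dominated convergence, with $\mathbb P[U_R>u]\le e^{-u}$ and $\Psi(w)\le Cw$.

The cost is thus at most
$$
T^{-a}\Big(\kappa_R(1+\rho)^a\varepsilon^a+C\,\mathbb E[U^a;U>R]+o(1)\Big).
$$
Apply Proposition 3.2, and then let $R\to\infty$ and $\rho\to0$. We get $\limsup E_N\log^aN/N\le\kappa\varepsilon^a$. ∎

## 4 Optimal Algorithms

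We assume (A1) and (A2) in this section. For Theorem 1.4, they are removed in Section 4.4.

### 4.1 Reduction to Testing One Arm

A *test* takes at most $\bar n$ samples from one arm and then accepts or rejects it. Let $\tau$ be the number of samples at rejection, with $\tau=\infty$ on acceptance. The associated algorithm tests arms in order and outputs the first one accepted. If the budget runs out, it outputs any arm.

The next lemma is a form of the exponential moment argument in [GS23].

**Lemma 4.1.** *Suppose a test satisfies:*

1. *$\mathbb E_P[e^{\lambda\tau}-1;\ \tau<\infty]\le\eta/4$ for all $P\in\mathcal K$;*
2. *each good law is accepted with probability at least $1/2$;*
3. *each bad law is accepted with probability at most $\xi$.*

*Then for every reservoir, the algorithm fails with probability at most $(4e^{-\lambda(N-\bar n)}+2\xi)/\eta$.*

*Proof.* A random arm is accepted with probability $\pi\ge\eta/2$. Hence
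$$
z=\mathbb E[e^{\lambda\tau};\tau<\infty]\le1-\pi+\eta/4\le1-\eta/4 .
$$
Ignore the budget, and let $W$ count the samples spent before the first accepted arm. Then $\mathbb Ee^{\lambda W}=\pi\sum_{k\ge0}z^k\le4/\eta$. Failure requires either that $W>N-\bar n$ or that the first accepted arm is bad. Markov's inequality bounds the first event, and the second has probability at most $\xi/\pi$. ∎

Our tests use a classical estimator. Let $\mathcal N_n$ be a maximal $n^{-1/2}$-separated subset of $\mathcal K$. By (A2), its size is polynomial in $n$. Let $\hat P(n)$ maximize the likelihood of the first $n$ samples over $\mathcal N_n$.

**Lemma 4.2.** *If $P,P'\in\mathcal K$ satisfy $d(P,P')\le n^{-1/2}$, then for $s>1$ and any event $F$ determined by $n$ samples,*
$$
\mathbb P_P[F]\le C_s\,\mathbb P_{P'}[F]^{1-1/s}. \tag{4.1}
$$
*Moreover, for all $P\in\mathcal K$, $n\ge1$ and $r>0$,*
$$
\mathbb P_P[d(\hat P(n),P)>r]\le Ce^{-cnr^2}. \tag{4.2}
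$$

*Proof.* Taylor expansion and (2.1) give $\int(p/p')^sp'\,d\nu\le1+C_s/n$. Hölder's inequality then gives (4.1).

For (4.2), we may assume $r\ge2n^{-1/2}$. Choose $P'\in\mathcal N_n$ within $n^{-1/2}$ of $P$. Under $P'$, the likelihood of a fixed $Q$ is at least that of $P'$ with probability at most $(\int\sqrt{qp'})^n\le e^{-nd(Q,P')^2/8}$. So
$$
\mathbb P_{P'}[d(\hat P(n),P')>r/2]\le e^{-nr^2/64}\sum_{Q\in\mathcal N_n}e^{-nd(Q,P')^2/16}.
$$
By (A2), the sum is at most $\sum_{i\ge1}Di^De^{-(i-1)^2/16}<\infty$. Apply (4.1) with $s=2$. ∎

### 4.2 The Order-Optimal Algorithm

> **Test 1.** *Input:* a radius $r$ and sample sizes $n_0<\dots<n_K$.
>
> For $k=0,\dots,K$:
> 1. Sample the arm until it has $n_k$ samples, and set $\hat P_k=\hat P(n_k)$.
> 2. If $k=0$ and $d(\hat P_0,\mathcal G)>r$, reject.
> 3. If $k\ge1$ and $d(\hat P_k,\hat P_{k-1})>2r$, reject.
>
> Accept if the arm was never rejected.

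A rejection in line 3 requires one of two estimates to be farther than $r$ from the true law. So for every $P\in\mathcal K$,
$$
\mathbb P_P[\text{line 3 rejects at }n_k]\le2Ce^{-cn_{k-1}r^2}. \tag{4.3}
$$

*Proof of Theorem 1.1.* Take $r=h(2\lceil\log N\rceil)/3<1$ and $n_k=2^k\lceil A/r^2\rceil$. Let $K$ be maximal with $n_K\le N/2$, which is possible by (1.2). With $c,C$ from (4.2), choose the constant $A$ so that
$$
Ce^{-cA}\le\frac14,\qquad\sum_{k\ge1}2Ce^{-cA2^k/4}\le\frac\eta8 .
$$
Set $\lambda=c'r^2$, where $0<c'\le c/4$ and $e^{c'(A+1)}-1\le\eta/8$.

Rejection at $n_0$ contributes at most $\eta/8$ to condition 1 of Lemma 4.1. By (4.3), later rejections contribute at most $\eta/8$ as well. A good law is rejected with probability at most $1/4+\eta/8<1/2$.

Suppose a bad law $P$ is accepted and $d(\hat P_K,P)\le r$. A nearest point of $\mathcal G$ to $\hat P_0$, followed by $\hat P_0,\dots,\hat P_K,P$, is then a chain from $\mathcal G$ to $\mathcal B$. It has $K+2\le2\lceil\log N\rceil$ steps, each of length at most $2r$. This contradicts the definition of $r$.

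Hence (4.2) gives condition 3 with $\xi=Ce^{-cNr^2/4}$. Lemma 4.1 and (1.2) yield $E_N\ge c''N\,h(\lceil\log N\rceil)^2$, matching Section 3.2. ∎

### 4.3 The Sharp Algorithm

Let $\lambda$ be a positive constant multiple of $\log^{-a}N$, where $a\in[1,2]$. Set
$$
r=(\log N)^{-1/4},\qquad n_k=\lceil r^{-3}e^{\rho k}\rceil .
$$
Let $K$ be maximal with $n_K\le rN$, and let $k_0$ be minimal with $n_{k_0}\ge\log^5N$. Then $K\sim\rho^{-1}\log N$ and $k_0=O(\log\log N)$. Divide the sample indices into blocks $I_j=(n_{j-1},n_j]$, with $n_{-1}=0$.

Put $L=\lceil3\rho^{-1}\log(1/\rho)\rceil$, and define probability weights
$$
w_u=\frac{(1-e^{-\rho})e^{-\rho u}}{1-e^{-\rho(L+1)}},\qquad 0\le u\le L .
$$
Note that $w_L\le e^{-\rho L}\le\rho^3$. Let $\mathcal N=\bigcup_{k\le K}\mathcal N_{n_k}$. Let $\mathcal Q$ be the set of geometric means, with weights $(w_u)$, of $(L+1)$-tuples from $\mathcal N$. Then $\mathcal N\subseteq\mathcal Q$ and $|\mathcal Q|\le N^{O(1)}$.

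Writing $\hat p_k$ for the density of $\hat P_k$, define
$$
V_{jk}=\max_{q\in\mathcal Q}\sum_{t\in I_j}\log\frac{q(X_t)}{\hat p_k(X_t)}\ \ge0,\qquad V_k=\sum_{j=0}^kV_{jk}.
$$
Thus $V_k$ measures how much better the data are explained when the law may change between blocks.

> **Test 2.** Run Test 1 with these parameters. In addition, reject at $n_k$ if $k\ge k_0$ and $V_k>(1+3\rho)\lambda n_k$.

The analysis reduces to a deterministic question about sequences of laws.

**Definition 4.3.** A *crossing* is a family of sequences $Q_0,\dots,Q_m\in\mathcal K$, indexed by infinitely many $N$, such that $m\sim\rho^{-1}\log N$ and
$$
d(Q_0,\mathcal G)\to0,\qquad d(Q_m,\mathcal B)\to0,\qquad\max_jd(Q_{j-1},Q_j)\to0 .
$$
Its *action* is
$$
S=\frac1m\sum_{j=0}^{m-L}H\Big(\sum_{u=0}^Lw_u\delta_{Q_{j+u}}\Big).
$$

**Proposition 4.4.** *Suppose every crossing satisfies $\liminf S\log^aN\ge A$, where $A>0$. Take $\lambda=A/((1+5\rho)\log^aN)$. Then the algorithm built from Test 2 fails with probability at most $e^{-(1-o(1))\lambda N}$, uniformly over reservoirs.*

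*Proof.* We check the conditions of Lemma 4.1.

*Late rejections are unlikely.* Since $\lambda n_0\to0$, rejection at $n_0$ contributes $o(1)$ to condition 1. Since $\lambda=o(r^2)$ and $n_kr^2\ge e^{\rho k}/r$, equation (4.3) gives
$$
\sum_{k\ge1}e^{\lambda n_k}\,\mathbb P_P[\text{line 3 rejects at }n_k]\le\sum_{k\ge1}C\exp(-ce^{\rho k}/r)=o(1).
$$

For $k\ge k_0$, choose $P'\in\mathcal N_{n_k}$ within $n_k^{-1/2}$ of $P$. As $\hat P_k$ maximizes the likelihood,
$$
V_k\le\max_{q_0,\dots,q_k\in\mathcal Q}\ \sum_{j\le k}\sum_{t\in I_j}\log\frac{q_j(X_t)}{p'(X_t)} .
$$
There are $e^{O(\log^2N)}$ tuples, and each likelihood ratio has mean $1$ under $P'$. Apply Markov's inequality and a union bound. Then apply (4.1) with $1-1/s=(1+2\rho)/(1+3\rho)$. This gives
$$
\mathbb P_P[V_k>(1+3\rho)\lambda n_k]\le e^{O(\log^2N)-(1+2\rho)\lambda n_k}.
$$
Since $\lambda n_k\ge c\log^3N$, these probabilities sum to $o(1)$ even after weighting by $e^{\lambda n_k}$. This proves condition 1. A good law passes line 2 with probability $1-o(1)$ by (4.2), so condition 2 also holds.

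*Accepted arms have small action.* For $k_0\le j\le K-L$, let $\omega_j=\sum_uw_u\delta_{\hat P_{j+u}}$. Its geometric mean lies in $\mathcal Q$, so we may insert it in each maximum $V_{j,j+u}$. By (2.2), the observations cancel:
$$
\sum_{u=0}^Lw_uV_{j,j+u}\ \ge\ \sum_{t\in I_j}\sum_{u=0}^Lw_u\log\frac{g_{\omega_j}(X_t)}{\hat p_{j+u}(X_t)}\ =\ |I_j|\,H(\omega_j). \tag{4.4}
$$
Uniformly in $j\ge k_0$ and $u\le L$,
$$
\frac{|I_j|}{n_{j+u}}=(1+o(1))(1-e^{-\rho})e^{-\rho u}\ge(1-\rho^3-o(1))\,w_u .
$$
Divide (4.4) by $|I_j|$, sum over $j$, and use $V_{jk}\ge0$. For an accepted arm this gives
$$
\sum_{j=k_0}^{K-L}H(\omega_j)\le\frac{1+o(1)}{1-\rho^3}\sum_{k=k_0}^K\frac{V_k}{n_k}\le(1+4\rho)\lambda\,(K-k_0). \tag{4.5}
$$

*Bad arms are rarely accepted.* Suppose that for infinitely many $N$, some accepted sample sequence has $d(\hat P_K,\mathcal B)\le r$. Its steps are at most $2r$, and $d(\hat P_{k_0},\mathcal G)\le(2k_0+1)r\to0$. So the sequences $\hat P_{k_0},\dots,\hat P_K$ form a crossing. By (4.5), it satisfies
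$$
S\log^aN\le\frac{1+4\rho}{1+5\rho}\,A,
$$
contrary to the hypothesis.

For large $N$, accepting a bad law $P$ therefore requires $d(\hat P_K,P)>r$. By (4.2), condition 3 holds with $\xi=Ce^{-cNr^3}$. Since $\lambda=o(r^3)$ and $n_K=o(N)$, Lemma 4.1 completes the proof. ∎

### 4.4 Analysis for Curves and Cusps

Suppose that $\|\log(p/q)\|_\infty\to0$ uniformly as $d(p,q)\to0$ in $\mathcal K$. This holds in case (C), and for finite alphabets with probabilities bounded below. For any crossing, Lemma 2.1(a) gives
$$
S=\frac{1+o(1)}4\sum_{u,u'}w_uw_{u'}\cdot\frac1m\sum_{j=0}^{m-L}d(Q_{j+u},Q_{j+u'})^2. \tag{4.6}
$$
Fix $u\ne u'$, and group the indices $j$ by their residue modulo $|u-u'|$. The pairs in the inner sum then form $|u-u'|$ chains. Each chain has steps tending to zero and endpoints approaching $\mathcal G$ and $\mathcal B$.

Write
$$
\Gamma_\rho(a)=\sum_{u,u'}w_uw_{u'}|\rho(u-u')|^a .
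$$
If $u$ has law $w$, then $\rho u$ converges in distribution to $U$ as $\rho\to0$. Hence
$$
\liminf_{\rho\to0}\Gamma_\rho(a)\ge\mathbb E|U-U'|^a=\Gamma(1+a). \tag{4.7}
$$

*Proof of Theorem 1.4.* Fix $0<\Lambda<\ell$. First suppose that the alphabet is finite, with all probabilities bounded below. By Corollary 2.3, each of the chains above eventually has length at least $\Lambda$. By Cauchy–Schwarz, the inner average in (4.6) is at least $(|u-u'|\Lambda/m)^2$. Thus
$$
\liminf S\log^2N\ge\Gamma_\rho(2)\Lambda^2/4 .
$$
Proposition 4.4 and (4.7) give $\liminf E_N\log^2N/N\ge\Lambda^2/2$.

For a general model, we quantize the observations. For each $t>0$, there is a Markov kernel $\Phi$ into a finite alphabet, with all output probabilities bounded below, such that
$$
d(\Phi P,\Phi Q)\ge d(P,Q)-t\qquad\text{for all }P,Q\in\mathcal K. \tag{4.8}
$$
To construct it, recall that the Hellinger distance is the supremum of its values on finite partitions. Choose one partition that preserves, up to $t/8$, all distances in a finite $(t/8)$-net of $\mathcal K$. Kernels contract $d$, so this partition preserves all distances in $\mathcal K$ up to $5t/8$. Finally, replace the output by a uniform symbol with a sufficiently small probability.

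For small $t$, the sets $\Phi\mathcal G$ and $\Phi\mathcal B$ are disjoint. Fix $\Lambda'\in(\Lambda,\ell)$. By (4.8), a curve of length at most $\Lambda'$ joining them in $\Phi\mathcal K$ lifts to a map $\gamma:[0,\Lambda']\to\mathcal K$ from $\mathcal G$ to $\mathcal B$ with $d(\gamma(x),\gamma(y))\le|x-y|+t$. Lemma 2.2 rules this out once $t$ is small.

The finite alphabet result therefore applies to $\Phi\mathcal K$ with the same $\Lambda$. Running that algorithm on the quantized observations solves the original problem. Let $\Lambda\uparrow\ell$ and combine with Section 3.3. ∎

*Proof of Theorem 1.5 in case (C).* Write $Q_j=P_{\theta_j}$. Each of the $|u-u'|$ chains has parameter displacement at least $\varepsilon-o(1)$. Since $a\ge1$, Jensen's inequality gives
$$
\frac1m\sum_{j=0}^{m-L}|\theta_{j+u}-\theta_{j+u'}|^a\ge\Big(\frac{|u-u'|(\varepsilon-o(1))}{m}\Big)^a .
$$
By (4.6) and (C), every crossing has $\liminf S\log^aN\ge\Gamma_\rho(a)\sigma^2\varepsilon^a/4$. Proposition 4.4 and (4.7) give $\liminf E_N\log^aN/N\ge\kappa\varepsilon^a$, matching Section 3.4. ∎

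### 4.5 Analysis for Jumps

In case (J), the action is not locally quadratic. We instead compute the cost of passing each parameter level $y$.

*Proof of Theorem 1.5 in case (J).* For a crossing $Q_j=P_{\theta_j}$, define
$$
W_j(y)=\sum_{u=0}^Lw_u\mathbf 1\{\theta_{j+u}<y\}.
$$
Let $t_j=o(1)$ be the diameter of $\{\theta_j,\dots,\theta_{j+L}\}$. In the interior of the convex hull of this set, $W_j(y)\in[w_L,1-w_L]$. So $\int\Psi(W_j(y))\,dy\ge c_\rho t_j$, and this absorbs the error $O(t_j^2)$ in Lemma 2.1(b). We obtain
$$
S\ge\frac{1-o(1)}m\int\sum_{j=0}^{m-L}\Psi(W_j(y))\,dy. \tag{4.9}
$$

For all $y$ in an interval of length $\varepsilon-o(1)$, we have $W_0(y)=0$ and $W_{m-L}(y)=1$. Fix such a $y$. Since $w_{u-1}=e^\rho w_u$,
$$
W_{j+1}(y)\le e^\rho W_j(y)+w_L\le e^\rho W_j(y)+\rho^3. \tag{4.10}
$$

Put $\rho'=\log(e^\rho+\rho^2)$. Consider the disjoint intervals $J_i=[e^{-(i+1)\rho'},e^{-i\rho'})$, for those $i\ge0$ whose left endpoint is at least $\rho$. The sequence $(W_j(y))_j$ visits each of them. Indeed, if $x\ge\rho$ and $W_j(y)<x$, then (4.10) gives $W_{j+1}(y)<e^{\rho'}x$. So the first term to reach the left endpoint of $J_i$ lies in $J_i$. It follows that
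$$
\rho\sum_j\Psi(W_j(y))\ \ge\ \kappa^{(\rho)}:=\rho\sum_i\inf_{J_i}\Psi .
$$
By (4.9), every crossing has $\liminf S\log N\ge\varepsilon\kappa^{(\rho)}$.

Since $\rho'/\rho\to1$, convergence of Riemann sums on bounded intervals gives
$$
\liminf_{\rho\to0}\kappa^{(\rho)}\ge\int_0^\infty\Psi(e^{-u})\,du=\kappa .
$$
Proposition 4.4 now yields $\liminf E_N\log N/N\ge\kappa\varepsilon$. Together with Section 3.4, this completes the proof. ∎
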